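# Exact Mahalanobis Distance Sampling Cannot Beat a Linear Scan in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mahalanobis distance data structure of Qin, Reddy and Song has an operation that samples one of $n$ stored points in $\mathbb R^d$ with probability exactly proportional to its distance from a query. Its stated running time, for a metric of rank $k$, is $O(\log^2 n+kd\log n)$. We show that this bound can be met in expectation, but that in the worst case no data structure improves on a scan.

In a cell-probe model with real cells, analytic preprocessing, any finite amount of space and free computation, exact sampling needs exactly $kn$ probes whenever $k\ge2$ and $n\ge3$. One metric update followed by one sample needs exactly $dn$. The same holds for the $p$-th power of the distance for every real $p>0$ except the even integers, where the dependence on $n$ is at most logarithmic. We also give $n$ explicit integer points in $\mathbb R^3$ on which exact sampling needs $\Omega(n)$ algebraic operations after arbitrary preprocessing. All bounds are unconditional.

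## 1 Introduction

A matrix $U\in\mathbb R^{k\times d}$ of rank $k$ defines the Mahalanobis distance $\|U(q-x)\|_2$. Drawing a data point in proportion to a power of its distance from a center is a basic step in seeding $k$-medians and $k$-means [AV07]. Qin, Reddy and Song [QRS23] include this step, with exponent one, among the operations of their data structure for a changing metric. We study the following part of their problem.

**Definition 1 (Online Exact Mahalanobis Distance Sampling).** Fix $p>0$. A data structure must support these operations.

- $\mathrm{Initialize}(U,x_1,\dots,x_n)$. Preprocess the metric and the points $x_j\in\mathbb R^d$.
- $\mathrm{UpdateU}(u\in\mathbb R^d,\ a\in[k])$. Add $u^\top$ to row $a$ of $U$.
- $\mathrm{UpdateX}(z\in\mathbb R^d,\ j\in[n])$. Replace $x_j$ by $z$.
- $\mathrm{SampleExact}(q\in\mathbb R^d)$. Let $w_j=\|U(q-x_j)\|_2^p$ and $Z=\sum_jw_j$. If $Z>0$, return $j$ with probability $w_j/Z$.

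For $p=1$, the main theorem of [QRS23] states a sampling time of $O(\log^2n+kd\log n)$, obtained by one descent of a tree that stores sums of points. That descent does not produce the required distribution. Take $d=k=1$, $U=1$ and $q=0$. The data sets $(3,-1,1,1)$ and $(1,1,3,-1)$ have the same half-sums, so the first step treats them alike. Yet it must go left with probability $2/3$ on one and $1/3$ on the other.

One may hope that better summaries would repair the descent, as second moments do when $p=2$. We show that no summaries do, however many are stored.

- **Worst-case probes (Theorem 6).** Let $k\ge2$ and $n\ge3$. Unless $p$ is an even integer, SampleExact needs $kn$ probes, the full length of the list $Ux_1,\dots,Ux_n$. UpdateU and SampleExact together need $dn$.
- **Worst-case time on integer points (Theorem 13).** For $p=1$, an explicit subset of $\{0,\dots,n\}^3$ needs $\Omega(n)$ algebraic operations, even if the algorithm is built for that one data set.
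- **Expected time (Theorem 5).** For $p=1$, the bound stated in [QRS23] is achievable in expectation.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the two models of computation. Section 4 outlines the arguments. Section 5 gives the expected-time sampler. Section 6 proves the probe bounds, and Section 7 treats the integer instance. Section 8 concludes.

## 2 Related Work

**Distance estimation and sampling.** Data structures that estimate distances for adaptive queries appear in [CN20, CSW+23, QRS23]. For squared distances, Shah, Agrawal and Jaiswal [SAJ25] use rejection sampling with a proposal built around the mean of the data. Section 5 is a variant of this idea for unsquared distances and changing points.

### 2.1 Lower Bounds for Exact Sampling

The closest earlier result is by Afshani and Phillips [AP19], who separate expected from worst-case time for weighted range sampling. The principle that a worst-case exact sampler must know its normalizing constant is theirs. They work with *separated* algebraic decision trees, where randomness is only compared against algebraic functions of the weights. Their bound is for near-linear space and is conditional on the hardness of range sums.

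When weights are read one at a time and only intervals containing them are known beforehand, exactness can force a full read [Int26]. That does not settle our question, in which cells may summarize many points at once. For $p=2$ such summaries do avoid the full read.

Our bounds use no hardness assumption, hold for any finite space, and allow random numbers to be mixed into the computation. We know of no earlier lower bound for distance-proportional sampling with preprocessing.

### 2.2 Analytic and Algebraic Methods

Abelson [Abe80] proved lower bounds for computations with smooth real-valued messages. Sums of arbitrary functions of fixed smooth inner functions were studied by Vitushkin and Henkin [VH67] in connection with Hilbert's thirteenth problem. Output probabilities of cell-probe algorithms are such sums. Our Lemma 7 is a standard argument about filtered modules of differential operators; see [Cou95].

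Encoding a computation path by quadratic constraints follows Ben-Or [Ben83]. The exponential algebraic degree of sums of distances is studied in [NPS08]. The dimension count in Lemma 14 is the method of Lipshitz [Lip88] and Zeilberger [Zei90]. The device that keeps the resulting operator nonzero adapts one of Wegschaider [Weg97].

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $X=(x_1,\dots,x_n)\in\mathbb R^{dn}$. A matrix acts on such a tuple block by block. On complex vectors, $\langle u,v\rangle=\sum_au_av_a$ is bilinear, and $Q(v)=\langle v,v\rangle$. Orthogonality refers to this form. A vector $\omega\ne0$ is *isotropic* if $Q(\omega)=0$. The vectors $e_a\pm\mathrm ie_b$ with $a\ne b$ are isotropic, so isotropic vectors span $\mathbb C^k$ when $k\ge2$.

We identify a vector field $V$ with the operator $\langle V,\nabla\rangle$. The *principal symbol* of an operator $\sum_{|\alpha|\le r}a_\alpha\partial^\alpha$ of order $r$ is $\sum_{|\alpha|=r}a_\alpha\xi^\alpha$.

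### 3.2 Background

**Definition 2 (Real cell-probe model).** The numbers $n,d,k,p$ and the initial matrix $U$ are known for free. Preprocessing writes finitely many real cells $c_1(X),\dots,c_S(X)$. These functions must be real analytic on *some* nonempty open set of data sets.

A procedure reads cells adaptively, and may use any randomness and any Borel computation. Its *cost* is the least $t$ such that, for every data set and argument, it almost surely reads at most $t$ of these cells. A sequence of operations counts as one procedure, which remembers for free everything it has read or written.

Some regularity is necessary, since interleaving digits would pack $X$ into one cell. Ours holds for every halting real-RAM program built from arithmetic, roots, exponentials, logarithms, floors and comparisons. At each instruction, shrink a closed ball of inputs so that the result is analytic, or the branch is constant, on that ball. The nested balls share a point, and the program halts on it, so the process ends.

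If preprocessing is randomized, we fix its coins. That is, we require exactness for the memory as built. The sampling tree of [QRS23] is deterministic.

**Definition 3 (Randomized algebraic tree).** This is a finite tree whose registers initially hold the query. Each internal node does one of the following:

- loads an arbitrary real constant;
- applies $+,-,\times,\div$ or $\sqrt{\ }$ to earlier registers, where this is defined;
- draws a uniform number from $[0,1]$;
- branches on which of finitely many intervals contains a register.

Leaves carry outputs, and the running time is the depth. A branch followed by a constant simulates a lookup in any finite table, so preprocessing is unrestricted.

**Fact 4.** We use three standard facts.

1. Let $V$ be a nowhere-zero analytic vector field, $c$ an analytic map with $Vc=0$, and $\phi$ a bounded Borel function. Then $V(\phi\circ c)=0$ as a distribution. This is immediate in local coordinates where $V=\partial_1$.
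2. Consider a linear ordinary differential equation with polynomial coefficients, on an interval where the leading coefficient has no root. Every distributional solution is analytic. It continues along every path in $\mathbb C$ that avoids the roots of the leading coefficient.
3. (Hurwitz.) If holomorphic functions on a disc converge uniformly to a function that has a zero and is not identically zero, then all but finitely many of them have a zero.

## 4 Technique Overview

Suppose a sampler reads at most $t$ cells. Its probability of returning index $1$ is a finite sum, with one term for each sequence of $t$ addresses. If $t<kn$, each term is constant along a vector field $V_b$ that moves the images $Ux_j$ and leaves those cells unchanged.

The fields do not commute, and we know almost nothing about the terms. Still, one differential operator $L$ annihilates all the terms, and its principal symbol is a power of the product of the $V_b$. It does not depend on the query, so $L(w_1/Z)=0$ for every query.

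We continue this identity to complex queries at which $Z=0$. The pole of highest order must cancel there, which forces $V_bZ=0$ on a piece of the zero set for some $b$. The geometric part of the proof rules this out: no nonzero motion of the points preserves a piece of the zero set to first order. We detect the motion of each point near the complex cone on which its distance vanishes. There the weight has a branch point, unless $p$ is even.

For a fixed integer instance we cannot differentiate in the data, so we differentiate in the query. The probability of any path of length $T$ satisfies a differential equation of degree $2^{O(T)}$. The pole of the target probability must be a singular point of one of these equations. Its location has algebraic degree $2^{n-1}$, so $T=\Omega(n)$.

## 5 Exact Sampling in Expected Time

We first show that the stated sampling time is attainable on average over the coins of the query.

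Store the points, their images $y_j=Ux_j$, and a balanced binary tree of height $h=\lceil\log_2n\rceil$ with leaves $[n]$. A node $v$ stores its number of leaves $n_v$ and the mean $\mu_v$ of their images. A non-root node also stores $\delta_v=\|\mu_v-\mu_{\mathrm{parent}(v)}\|_2$ and the sum of $n_{v'}\delta_{v'}$ over the nodes $v'$ of its subtree.

> **Algorithm 1.** $\mathrm{SampleExact}(q)$ for $p=1$
>
> 1. Set $y\leftarrow Uq$ and $\delta_{\mathrm{root}}\leftarrow\|y-\mu_{\mathrm{root}}\|_2$.
> 2. Descend the tree to draw a node $v$ with probability proportional to $n_v\delta_v$.
> 3. Draw a uniform leaf $j$ in the subtree of $v$. Let $B_j$ be the sum of $\delta_{v'}$ over the path from the root to $j$.
> 4. Return $j$ with probability $\|y-y_j\|_2/B_j$. Otherwise go to step 2.

**Theorem 5 (Expected time).** For $p=1$, this data structure has the following guarantees, also for adaptively chosen operations.

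- Initialize takes $O(nkd)$ time.
- UpdateU takes $O(nd)$ time, and UpdateX takes $O(kd+k\log n)$ time.
- SampleExact is exact and takes $O(kd+k\log n+\log^2n)$ expected time.

*Proof.* **Proof of Correctness.** The triangle inequality gives $B_j\ge w_j$, so step 4 is valid. A round proposes $j$ with probability $B_j/\sum_lB_l$, and so returns $j$ with probability $w_j/\sum_lB_l$. This is proportional to $w_j$. The memory holds no randomness, so adaptivity has no effect.

**Proof of Running Time.** By convexity, $\sum_vn_v\|y-\mu_v\|_2\le Z$ for any family of nodes with disjoint leaf sets. For a non-root node,
$$\delta_v\le\|y-\mu_v\|_2+\|y-\mu_{\mathrm{parent}(v)}\|_2 .$$
Each level below the root therefore contributes at most $2Z$ to $\sum_vn_v\delta_v=\sum_lB_l$, and the root contributes at most $Z$. The expected number of rounds is at most $2h+1$, and each takes $O(k+\log n)$ time.

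The tree is built from the images in $O(nk)$ time. UpdateU changes one coordinate of each image and rebuilds it. UpdateX recomputes one image, the nodes on one path, and their siblings. ∎

Stopping after $O(\log n\log(1/\eta))$ rounds gives a worst-case bound with total variation error $\eta$. The next section shows what happens at $\eta=0$.

## 6 Worst-Case Lower Bounds for Exact Sampling

**Theorem 6 (Main result).** Consider Definition 1 in the real cell-probe model, with any initial $U$ of rank $k$.

- **SampleExact.** If $k\ge2$, $n\ge3$ and $p>0$ is not an even integer, the optimal cost is exactly $kn$.
- **UpdateU followed by SampleExact.** Under the same hypotheses, the optimal cost is exactly $dn$.
- **Even exponents.** If $p$ is an even integer, SampleExact can be done at cost $O\big(\binom{k+p}{p}\log n\big)$. If $p=2$ and $n\ge d\ge3$, the optimal cost of UpdateU followed by SampleExact lies between $\binom{d+1}2-1$ and $O(d^2\log n)$, for every $k\ge1$.

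*Proof.* Lemma 11 gives the first two items, and Lemma 12 gives the third. They rest on Lemmas 7–10. ∎

The third item limits the design of [QRS23] even if distances are squared. A sampler that reads only $U$ and a structure independent of $U$ needs $\Omega(d^2)$ probes, however small $k$ is.

### 6.1 A Differential Equation from Few Probes

Let $\Omega\subset\mathbb R^{dn}$ be an open ball on which all cells are analytic. Let $\mathbb F$ be the fraction field of the real analytic functions on $\Omega$. Let $\mathcal D$ be the ring of linear differential operators in $X$ with coefficients in $\mathbb F$, and let $\mathcal D_r$ consist of those of order at most $r$.

**Lemma 7 (Common multiple).** Let $V_1,\dots,V_B\in\mathcal D$ be nonzero vector fields. For some $m\ge1$ there is $L\in\bigcap_b\mathcal DV_b$ of order $mB$ with principal symbol $\prod_b\langle V_b,\xi\rangle^m$.

*Proof.* Consider the left module $\mathcal M=\bigoplus_b\mathcal D/\mathcal DV_b$. Let $\mathcal M_r$ consist of the tuples with representatives in $\mathcal D_r$, and set $\mathcal M_{-1}=0$. Put $P=V_1\cdots V_B$.

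For $A\in\mathcal D_r$, the operators $PA$ and $(\prod_{b'\ne b}V_{b'})AV_b$ have the same terms of order $r+B$. The second lies in $\mathcal DV_b$. Hence
$$P\mathcal M_r\subseteq\mathcal M_{r+B-1}.\tag{1}$$

Let $\mathbf 1=(1,\dots,1)\in\mathcal M_0$ and $\mathcal N_r=\mathcal D\mathbf 1\cap\mathcal M_r$. Then $\bigoplus_r\mathcal N_r/\mathcal N_{r-1}$ is a graded submodule of the finitely generated $\mathbb F[\xi]$-module $\bigoplus_r\mathcal M_r/\mathcal M_{r-1}$. By Hilbert's basis theorem, it is generated by the classes of finitely many elements $A_l\mathbf 1$. Let $s\ge0$ bound the orders of the $A_l$.

Every element of $\mathcal N_r$ lies in $\sum_l\mathcal D_rA_l\mathbf 1+\mathcal N_{r-1}$. By induction, $\mathcal N_r\subseteq\mathcal D_{r+s}\mathbf 1$. Taking $m=s+1$ and using (1),
$$P^m\mathbf 1\in\mathcal N_{m(B-1)}\subseteq\mathcal D_{mB-1}\mathbf 1 .$$
So $P^m\mathbf 1=A\mathbf 1$ for some $A$ of order less than $mB$. The operator $L=P^m-A$ has the stated symbol, and $L\mathbf 1=0$ says that it lies in every $\mathcal DV_b$. ∎

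**Lemma 8 (Probe identity).** Let $\mathcal V$ be an $\mathbb F$-linear space of vector fields of dimension greater than $t$. There are fields $V_1,\dots,V_B\in\mathcal V$, an integer $m\ge1$, and a ball $\Omega'\subseteq\Omega$ on which the $V_b$ are analytic and nowhere zero, with the following property.

Suppose a procedure of cost at most $t$, with its arguments fixed, returns $1$ with probability $w_1/Z$. Then wherever in $\Omega'$ the functions $w_1$ and $Z$ are analytic and $Z\ne0$,
$$w_1\prod_{b=1}^B(V_bZ)^m+Z\cdot H=0.\tag{2}$$
Here $H$ is a polynomial in $w_1$, $Z$ and their $X$-derivatives, with coefficients analytic on $\Omega'$. Neither this polynomial nor $V_b,m,\Omega'$ depends on the procedure or its arguments.

*Proof.* Pad every run to exactly $t$ reads. For each address sequence $b\in[S]^t$, let $c_b(X)\in\mathbb R^t$ list the contents of those cells. The condition $Vc_b=0$ consists of $t$ linear equations over $\mathbb F$, so it has a nonzero solution $V_b\in\mathcal V$.

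Lemma 7 gives an operator $L$ of order $r=mB$ with $L=A_bV_b$ for every $b$. Choose $\Omega'$ so that all $A_b$ and $V_b$ have analytic coefficients there and no $V_b$ vanishes.

For $z\in\mathbb R^t$, let $\phi_b(z)$ be the probability that the procedure, when its reads are answered by $z$, asks for the addresses $b$ and returns $1$. Then
$$\frac{w_1}{Z}=\sum_b\phi_b(c_b(X)).$$
By Fact 4(1), $L$ annihilates each term as a distribution. Hence $L(w_1/Z)=0$.

Expand $L(w_1/Z)$ by the product and chain rules. The terms with denominator $Z^{r+1}$ are those in which all $r$ derivatives fall on the negative power of $Z$. They sum to $(-1)^rr!\,w_1Z^{-r-1}$ times the principal symbol at $\xi=\nabla Z$. Multiplying by $(-1)^rZ^{r+1}/r!$ gives (2). ∎

### 6.2 The Zero Set of the Normalizing Constant

In this subsection $k\ge2$, $n\ge3$, and $\lambda=p/2$ is positive and not an integer. For $y\in\mathbb C^k$ and $\theta=(y_1,\dots,y_n)\in\mathbb C^{kn}$, put $Q_j=Q(y-y_j)$. To keep track of branches, define
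$$\mathcal Y=\{(y,\theta,\ell)\in\mathbb C^k\times\mathbb C^{kn}\times\mathbb C^n:\ e^{\ell_j}=Q_j\text{ for all }j\}.$$
This covers the set where all $Q_j\ne0$, and $(y,\theta)$ are local coordinates on it. The functions
$$w_j=e^{\lambda\ell_j},\qquad Z=\sum_jw_j,\qquad g=\nabla_\theta Z=\big(-2\lambda e^{(\lambda-1)\ell_j}(y-y_j)\big)_{j\in[n]}$$
are holomorphic on $\mathcal Y$. Let $\mathcal T=\{Z=0\}\subset\mathcal Y$.

**Lemma 9 (Reaching a zero).** Let $\theta_0\in\mathbb R^{kn}$ have algebraically independent coordinates over $\mathbb Q$. Some path in $\mathcal Y$ with $\theta\equiv\theta_0$ leads from the point with $y=0$ and real $\ell$ to a point of $\mathcal T$.

*Proof.* Let $\omega=e_1+\mathrm ie_2$ and restrict to the line $y=s\omega$. On it,
$$Q_j=\alpha_j+\beta_js,\qquad \alpha_j=Q(y_j),\qquad\beta_j=-2\langle\omega,y_j\rangle.$$
The map $y_j\mapsto(\alpha_j,\beta_j)$ has algebraic coefficients and generic rank two. So the $2n$ numbers $\alpha_j,\beta_j$ are algebraically independent, and the roots $s_j=-\alpha_j/\beta_j$ are distinct and nonzero.

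A loop around $s_j$ alone adds $2\pi\mathrm i$ to $\ell_j$ and leaves the other logarithms unchanged. It is therefore enough to find $s\notin\{s_1,\dots,s_n\}$ and *some* choice of logarithms for which $Z=0$.

*Case 1: $\lambda=a/b$ in lowest terms.* The possible values of $w_j$ are all the $b$-th roots of $Q_j^a$. Let $\Phi(t_1,\dots,t_n)$ be the product of $\sum_jt_j^{1/b}$ over all $b^n$ choices of roots. It is a homogeneous polynomial of degree $b^{n-1}$ with algebraic coefficients, and it is nonzero at each coordinate unit vector.

The polynomial $\varphi(s)=\Phi(Q_1^a,\dots,Q_n^a)$ has degree $ab^{n-1}$, because $\Phi(\beta_1^a,\dots,\beta_n^a)\ne0$. At $s=s_l$, argument $l$ is zero and the other arguments are algebraically independent, so $\varphi(s_l)\ne0$. Any root of $\varphi$ is as required.

*Case 2: $\lambda$ is irrational.* Choose $j$ maximizing $|Q_j(0)|$, and move from $0$ toward $s_j$ avoiding the other roots. Before reaching $s_j$ we meet a point $s_*$ where the largest of the $|Q_l|$ is attained twice. No length $|Q_l(s_*)|^\lambda$ then exceeds the sum of the others, so these lengths form a closed, possibly degenerate, polygon.

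Fix branches near $s_*$. There are unit complex numbers $\zeta_l$ such that $\sum_l\zeta_lQ_l^\lambda$ vanishes at $s_*$. This function is not identically zero, since otherwise continuing around $s_1$ and subtracting would give $(e^{2\pi\mathrm i\lambda}-1)Q_1^\lambda\equiv0$.

Changing the logarithms multiplies the terms independently by elements of $e^{2\pi\mathrm i\lambda\mathbb Z}$, which is dense in the unit circle. Our function is thus a uniform limit of branches of $Z$ near $s_*$. By Fact 4(3), one of these branches has a zero. ∎

**Lemma 10 (Rigidity).** The set $\mathcal T$ is a connected complex manifold. There is no nowhere-zero function $v(\theta)\in\mathbb C^{kn}$ such that $\langle v(\theta),g\rangle=0$ on a nonempty open subset of $\mathcal T$.

*Proof.* **Step 1: connectedness.** The substitution $u_j=e^{-\ell_j/2}(y-y_j)$ identifies $\mathcal T$ with $\mathbb C^k\times\mathbb S^n\times\Lambda$, where
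$$\mathbb S=\{u\in\mathbb C^k:Q(u)=1\},\qquad\Lambda=\Big\{\ell\in\mathbb C^n:\sum_je^{\lambda\ell_j}=0\Big\}.$$
Both are smooth. The quadric $\mathbb S$ deformation retracts to the real unit sphere, so it is connected for $k\ge2$.

The set $\Lambda$ covers the connected set $\{w:\sum_jw_j=0,\text{ all }w_j\ne0\}$. Since $n\ge3$, the conditions $w_j=0$ define distinct hyperplanes of $\{\sum_jw_j=0\}$. A small loop around one of them changes only $\ell_j$, by $2\pi\mathrm i/\lambda$. These loops connect all sheets, so $\Lambda$ is connected.

**Step 2: reduction to a local claim.** Let $\partial_a$ denote differentiation in the $a$-th coordinate of $y$. The fields
$$D_{ab}=(\partial_aZ)\partial_b-(\partial_bZ)\partial_a$$
preserve $Z$ and $\theta$. For $P\in\mathcal T$, let $W(P)\subseteq\mathbb C^{kn}$ be spanned by the values at $P$ of $g$ and all its iterated derivatives along these fields. Call these holomorphic vectors the *generators*, and let $r=\max_P\dim W(P)$.

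If $v$ existed, then $v(\theta)\perp W(P)$ on an open set. All $kn\times kn$ minors of the generators would vanish there, hence on all of $\mathcal T$. It therefore suffices to show $r=kn$. We use the following claim.

> For each $j$ and each isotropic $\omega$, let $E_{j,\omega}\in\mathbb C^{kn}$ have $\omega$ in block $j$ and zeros elsewhere. Then $E_{j,\omega}\in W(P)$ for all $P$ in some nonempty open subset of $\mathcal T$.

Given the claim, any $r$ generators together with $E_{j,\omega}$ have rank at most $r$ on an open set. By the identity theorem for their minors, the same holds everywhere. So at a point with $\dim W(P)=r$, the space $W(P)$ contains every $E_{j,\omega}$. These vectors span $\mathbb C^{kn}$.

**Step 3: coordinates near a cone.** By symmetry take $j=1$. Pick any $y_1$ and put $y_*=y_1+\omega$. Choose $\ell_2,\dots,\ell_n$ with $\sum_{l\ge2}e^{\lambda\ell_l}=0$. Since $\langle\cdot,\omega\rangle$ is not constant on $\mathbb S$, we can choose $u_2,\dots,u_n\in\mathbb S$ with
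$$\sum_{l\ge2}e^{(\lambda-1/2)\ell_l}\langle u_l,\omega\rangle\ne0 .$$
Set $y_l=y_*-e^{\ell_l/2}u_l$ for $l\ge2$, and call the resulting tuple $\theta_*$.

Extend $\ell_2,\dots,\ell_n$ holomorphically near $(y_*,\theta_*)$, and let $Z'=\sum_{l\ge2}w_l$. At that point $Z'=0$, and its derivative in $y$ in direction $\omega$ is nonzero. For $\theta$ near $\theta_*$, the implicit function theorem gives $s(\theta)$ near $1$ such that $Z'$ vanishes at
$$y^\circ(\theta)=y_1+s(\theta)\omega .$$
The function $Q_1$ also vanishes there, since $\omega$ is isotropic.

At $y_*$, the $y$-differential of $Q_1$ is $2\langle\omega,\cdot\rangle$. It is nonzero and annihilates $\omega$, so it is independent of the $y$-differential of $Z'$. Add $k-2$ suitable linear functions $z$ of $y-y^\circ(\theta)$. Then $(Q_1,Z',z,\theta)$ are coordinates ranging over a polydisc, and $(y^\circ(\theta),\theta)$ has coordinates $(0,0,0,\theta)$.

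Let $\mathcal O$ consist of the points of $\mathcal T$ over this polydisc that have the chosen $\ell_2,\dots,\ell_n$ and satisfy $\operatorname{Re}\ell_1<-K$, for a large constant $K$. This set is open. It is parametrized by $(\ell_1,z,\theta)$ through $Q_1=e^{\ell_1}$ and $Z'=-e^{\lambda\ell_1}$, so each slice with fixed $\theta$ is connected. The derivative of $Z=Q_1^\lambda+Z'$ in the coordinate $Z'$ is $1$. Hence $\nabla_yZ\ne0$ on $\mathcal O$, and the $D_{ab}$ span the tangent spaces of the slices.

**Step 4: proof of the claim.** Let $P\in\mathcal O$, and let $v=(v_1,\dots,v_n)$ be orthogonal to $W(P)$. Then $\langle v,g\rangle$ and all its derivatives along the slice through $P$ vanish at $P$. So $\langle v,g\rangle$ vanishes on the whole slice.

Take $z=0$ and $\ell_1=\log a$ for small real $a>0$. We obtain
$$2\lambda a^{\lambda-1}\langle v_1,y-y_1\rangle=R(a,-a^\lambda),$$
where $R(Q_1,Z')$ collects blocks $2,\dots,n$ and is holomorphic near $(0,0)$. As $a\to0$, we have $y-y_1\to s(\theta)\omega$ and $R(a,-a^\lambda)=R(a,0)+O(a^\lambda)$. Therefore
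$$R(a,0)=a^{\lambda-1}\big(2\lambda s(\theta)\langle v_1,\omega\rangle+o(1)\big).$$
A holomorphic function is either zero or asymptotic to a multiple of a nonnegative integer power of $a$. Since $\lambda$ is not an integer, $\langle v_1,\omega\rangle=0$.

Thus every vector orthogonal to $W(P)$ is orthogonal to $E_{1,\omega}$, which means $E_{1,\omega}\in W(P)$. ∎

### 6.3 The Cost of the Operations

**Lemma 11 (SampleExact and UpdateU).** The first two items of Theorem 6 hold.

*Proof.* **Proof of the Upper Bounds.** Store and read $Ux_1,\dots,Ux_n$ for the first item, and $x_1,\dots,x_n$ for the second.

**Proof of the Lower Bounds.** For the first item, suppose the cost is less than $kn$. Let $\mathcal V$ be the space of vector fields whose $n$ blocks lie in the $\mathbb F$-span of the rows of $U$. For the second, suppose the cost is less than $dn$, and let $\mathcal V$ contain all vector fields. In either case, apply Lemma 8. Pick $X_0\in\Omega'$ with coordinates algebraically independent over the field generated by the entries of $U$.

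We next fix the metric $U'$ used by the sample, so that it has rank $k$ and $U'V_b(X_0)\ne0$ for all $b$.

- In the first item take $U'=U$, which is injective on its own row space.
- In the second take $U'=U+e_1u^\top$, the result of $\mathrm{UpdateU}(u,1)$. Each requirement fails only on a proper algebraic set of vectors $u$, so some rational $u$ meets them all.

In both cases $\theta_0=U'X_0$ has algebraically independent coordinates.

Let $J$ be a real right inverse of $U'$. Substitute $q=Jy$ and $X(\theta)=X_0+J(\theta-\theta_0)$ into (2), so that $U'q=y$ and $U'X(\theta)=\theta$. By the chain rule, the $X$-derivatives of $w_1$ and $Z$ are constant linear combinations of their $\theta$-derivatives. In particular,
$$V_bZ=\langle v_b(\theta),g\rangle,\qquad v_b(\theta)=U'V_b(X(\theta)).$$

Choose a small complex ball $\Theta$ around $\theta_0$. On it the $v_b$ and the coefficients of $H$ are holomorphic, and no $v_b$ vanishes. The left side of (2) is then holomorphic on the part of $\mathcal Y$ with $\theta\in\Theta$. It vanishes for real $(y,\theta)$ near $(0,\theta_0)$ with real $\ell$. Hence it vanishes on the connected component containing these points.

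By Lemma 9, that component meets $\mathcal T$. On $\mathcal T$ we have $Z=0$ and $w_1\ne0$. So $\prod_b\langle v_b(\theta),g\rangle=0$ on a nonempty connected open subset of $\mathcal T$. One of these finitely many holomorphic factors vanishes identically there, contradicting Lemma 10. ∎

**Lemma 12 (Even exponents).** The third item of Theorem 6 holds.

*Proof.* **Proof of the Upper Bounds.** For even $p$, the total weight of a set of points is a polynomial of degree $p$ in $y=Uq$. Store its $\binom{k+p}p$ coefficients at each node of a balanced tree, and descend in proportion to the values. For $p=2$ and a changing metric, store $\sum x_j$ and $\sum x_jx_j^\top$ at each node.

**Proof of the Lower Bound.** Let $G=\sum_jx_jx_j^\top$, which is invertible over $\mathbb F$ because $n\ge d$. For a symmetric matrix $M$ over $\mathbb F$ of trace zero, let $V^M$ be the vector field with blocks $\frac12MG^{-1}x_j$. The derivative of $G$ along $V^M$ is $M$, so these fields form a space of dimension $\binom{d+1}2-1$.

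Suppose the cost is smaller than this, and apply Lemma 8 to get fields $V_b=V^{M_b}$. Fix $X_0\in\Omega'$ with $G$ invertible and $x_1\ne0$. Every $M_b$ is nonzero at $X_0$, since $V_b$ is.

Use UpdateU to make the first row of the metric equal to a variable vector $z$, and query $q=0$. Up to terms independent of $z$,
$$Z=z^\top Gz,\qquad w_1=\langle z,x_1\rangle^2,\qquad V_bZ=z^\top M_bz .$$
At $X_0$, equation (2) is a polynomial identity in $z$. The polynomial $Z$ is irreducible, since its quadratic part has rank $d\ge3$, and it does not divide $w_1$. So it divides some $V_bZ$, and $M_b$ is a multiple of $G$. As $\operatorname{tr}G>0$, this forces $M_b=0$, a contradiction. ∎

## 7 An Explicit Integer Instance

Theorem 6 uses generic real data. We now show that the linear cost persists for small integer data and arbitrary preprocessing, once arithmetic is charged for.

**Theorem 13 (Integer points).** Let $p=1$ and $U=I_3$. Let $x_j=(j,0,0)$ for $j<n$, and $x_n=(0,1,0)$. Every randomized algebraic tree that implements $\mathrm{SampleExact}(q)$ for all $q\in\mathbb R^3$ has depth $\Omega(n)$.

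*Proof.* For $(\tau,\rho)$ in a small rectangle around $(\sqrt2,1)$, put
$$\eta=(\rho+1-\tau^2)/2,\qquad q=\big(0,\ \eta,\ \sqrt{\rho-\eta^2}\big).$$
Then $\|q-x_n\|_2=\tau$, and $\|q-x_j\|_2=\sqrt{\rho+j^2}$ for $j<n$. Prepend this computation to the tree, and let $T$ be the new depth. The probabilities $P_\nu$ of the leaves $\nu$ labelled $n$ satisfy
$$\sum_\nu P_\nu(\tau,\rho)=\frac{\tau}{\tau+F(\rho)},\qquad F(\rho)=\sum_{j<n}\sqrt{\rho+j^2}.\tag{3}$$

By Lemma 14 below, each $P_\nu$ satisfies a linear differential equation in $\tau$. Its leading coefficient $A_\nu(\tau,\rho)$ is a nonzero polynomial of degree $2^{O(T)}$. Test this equation against products $\varphi(\tau)\psi(\rho)$, with $\varphi$ in a countable dense family. It follows that for almost every $\rho$, each $P_\nu(\cdot,\rho)$ solves the corresponding ordinary equation, and $A_\nu(\cdot,\rho)\not\equiv0$.

Fix such a $\rho$. By Fact 4(2), the left side of (3) continues analytically from a small interval along every path that avoids the roots of the $A_\nu(\cdot,\rho)$. The right side has a pole at $\tau=-F(\rho)$, so this point is one of those roots.

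There are finitely many leaves. For one of them, $A_\nu(-F(\rho),\rho)=0$ on a set of $\rho$ of positive measure, and hence identically.

The polynomials $\rho+j^2$ are distinct primes of $\mathbb R[\rho]$. Their square roots therefore generate an extension of $\mathbb R(\rho)$ whose Galois group consists of all sign changes. The $2^{n-1}$ signed sums are distinct conjugates of $F$. Thus $2^{n-1}\le\deg_\tau A_\nu\le2^{O(T)}$. ∎

**Lemma 14 (Path probabilities).** Consider a randomized algebraic tree of depth $T\ge1$ with inputs $(\tau,\rho)$ in a bounded open rectangle. The probability $P(\tau,\rho)$ of reaching a given leaf is annihilated, as a distribution, by a nonzero operator $\sum_{b\le N}a_b(\tau,\rho)\partial_\tau^b$. Here $N=2^{O(T)}$, and the $a_b$ are real polynomials of degree at most $N$.

*Proof.* Call a function *$N$-good* if such an operator annihilates it. Uniformly bounded pointwise limits of $N$-good functions are $N$-good: normalize the coefficient vectors of the operators and pass to a convergent subsequence. We will write $P$ as an iterated limit of this kind.

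**Step 1: smoothing the path.** Remove division by keeping each register as a fraction with positive denominator, using
$$\frac{a/b}{c/e}=\frac{ace}{bc^2},\qquad\sqrt{a/b}=\frac{\sqrt{ab}}{b}.$$
The path becomes $m=O(T)$ steps from the table below. Each creates a variable $y$, and $h$ denotes a polynomial of degree at most two in the inputs and earlier variables. A uniform draw is the last kind of step followed by the test $1-y>0$. Let $\gamma_K$ be the density of $\mathcal N(0,K^{-2})$.

| Exact step | Smoothed kernel | Range |
|---|---|---|
| $y=h$ | $\gamma_K(y-h)$ | $y\in\mathbb R$ |
| $y=\sqrt h$ | $2y\,\gamma_K(y^2-h-K^{-1/2})$ | $y>0$ |
| require $h>0$, set $y=h$ | $\gamma_K(y-h+K^{-1/2})$ | $y>0$ |
| require $h\ge0$, set $y=h$ | $\gamma_K(y-h-K^{-1/2})$ | $y>0$ |
| integrate over $y>0$ | $1$ | $y>0$ |

Each of the first four kernels has mass at most one. For every fixed value of $h$, including $0$, it converges weakly as $K\to\infty$ to the exact step. A failed requirement corresponds to the zero measure.

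Give step $l$ its own parameter $K_l$, and multiply its kernel by $e^{-\epsilon y_l^2}$. Let $P_{\epsilon,K}$ be the integral of the product over $y_1,\dots,y_m$. Send $K_1\to\infty$, then $K_2\to\infty$, and so on.

At stage $l$, the earlier steps are exact and define a finite measure. The integral over the later variables is a bounded continuous function of $y_l$, by the mass bounds and the damping factors. So weak convergence and dominated convergence make step $l$ exact as well. Finally, $\epsilon\to0$ gives $P$ by monotone convergence. Each of these limits is uniformly bounded, so it suffices to treat $P_{\epsilon,K}$.

**Step 2: counting dimensions.** Replace each half-line variable using
$$\int_0^\infty\phi(y)\,dy=\frac1\pi\int_{\mathbb R^2}\phi(s_1^2+s_2^2)\,ds_1\,ds_2.$$
Then $P_{\epsilon,K}=\int_{\mathbb R^M}\Psi\,ds$ with $M\le2m$ and $\Psi=fe^{-R}$. Here $f$ and $R$ are polynomials in $(\tau,\rho,s)$ with $\deg f\le M$ and $\deg R\le8$. The damping makes $\Psi$ and all its derivatives decay rapidly in $s$.

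Consider the operators $\tau^a\rho^{a'}\partial_\tau^b\partial_s^\alpha$ with $a+a'+b+|\alpha|\le N$. There are at least $N^{M+3}/(M+3)!$ of them. Each sends $\Psi$ to $e^{-R}$ times a polynomial of degree at most $7N+M$ in $M+2$ variables. For $N\ge2M+2$, the space of such functions has dimension at most $(8N)^{M+2}/(M+2)!$.

Take $N=(M+4)8^{M+2}=2^{O(T)}$. The first count then exceeds the second, so
$$\sum_\alpha L_\alpha(\tau,\rho,\partial_\tau)\,\partial_s^\alpha\Psi=0$$
with not all $L_\alpha$ zero.

Choose $\alpha$ with $L_\alpha\ne0$ and $|\alpha|$ minimal. Multiply by $s^\alpha$ and integrate by parts. Every other index $\beta$ with $L_\beta\ne0$ satisfies $\partial_s^\beta s^\alpha=0$. What remains is $\pm\alpha!\,L_\alpha P_{\epsilon,K}=0$, so $P_{\epsilon,K}$ is $N$-good. ∎

## 8 Conclusion

The sampling time stated in [QRS23] can be achieved in expectation, and a small error in the distribution permits a similar worst-case bound. Asking for exactness and a worst-case bound together removes all benefit of preprocessing beyond storing the images $Ux_j$. For rank at least two and at least three points, the optimal cost is exactly $kn$ probes, and the only positive exponents that escape are the even integers.

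Two questions remain. Our bounds do not cover data structures that are exact only on average over random choices stored during preprocessing. We also do not know whether the time bound of Theorem 13 survives if the query algorithm may compute exponentials and logarithms, which the probe bound already allows.
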